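# On Local Quadratic Convergence of Projected Gradient Descent with Periodic Step Sizes for Unit-Modulus Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate local minimum of the unit-modulus least squares (UMLS) problem, projected gradient descent (PGD) converges linearly, and one fixed step size $\eta^*$ gives the best rate. We ask what rate is possible when the step size may vary below a given cap. The answer changes abruptly at $\eta^*$. For generic data with nonzero residual, every cap above $\eta^*$ admits a periodic schedule under which PGD converges quadratically from one period to the next. All its steps can be stable, so that every iteration decreases the objective. For caps up to and including $\eta^*$, an explicit spectral gap condition implies that no schedule beats a constant step size. We also construct short schedules for minima with one nearly flat direction and condition number $\kappa$. Two alternating step sizes improve the rate from $1-O(1/\kappa)$ to $1-\Omega(1/\sqrt\kappa)$, and a period of order $\log\kappa$ is necessary and sufficient for a rate independent of $\kappa$. None of these gains uses momentum or long steps.

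## I. Introduction

Given $\Phi\in\mathbb C^{m\times N}$ and $h\in\mathbb C^m$, the UMLS problem is

$$\min_{w\in\mathbb C^N}\ \tfrac12\|\Phi w-h\|^2\quad\text{s.t.}\quad |w_i|=1,\quad i=1,\dots,N. \tag{1}$$

It models designs in which only phases can be adjusted, such as phase-only beamformers and radar codes. Tranter *et al.* [2] proposed solving it by PGD and proved convergence to the set of stationary points. Vu, Raich, and Fu [1] then found the exact local rate for a fixed step size $\eta$. This rate is the spectral radius of an explicit matrix $M_\eta$, and it is minimized at a step size $\eta^*$. Their experiments use $\eta^*$ as a benchmark and show backtracking steps fluctuating around it.

This paper asks whether $\eta^*$ remains the right benchmark when the step size varies. *What is the best local rate among all schedules whose steps do not exceed a cap $\bar\eta$?*

Without constraints, or with a unit-norm constraint, there is little to gain. The iteration matrices commute, so a flat direction decays slowly unless some step is long. UMLS has one Lagrange multiplier per coordinate, and its matrices $M_\eta$ generally do not commute. Changing the step size can therefore move error from flat directions into steep ones, where a short step removes it.

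We show that this effect suffices to cancel the entire linearized error. Under generic conditions, once $\bar\eta>\eta^*$, some finite product of matrices $M_\eta$ with $\eta\le\bar\eta$ is zero. Under a spectral gap condition, the threshold is exact: for $\bar\eta\le\eta^*$, the constant schedule is optimal. We then give short schedules for ill-conditioned minima. Like $\eta^*$ itself, all our schedules depend on the Hessian and the multipliers at the minimum.

Section II defines schedules and their rates, and Section III discusses earlier work. Section IV contains the main theorem and its proof. Section V constructs short schedules, and Section VI works through an example. Supporting proofs are in the appendices.

## II. Problem Statement

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\rho(\cdot)$ for the spectral radius. Real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_N$. The symbols $\succ$ and $\succeq$ denote the semidefinite order, and $[X,Y]=XY-YX$. Along a sequence of instances, $a\asymp b$ means that $a/b$ eventually stays between two positive constants. We assume $N\ge2$ and $\Phi\ne0$.

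### B. Real-Valued Formulation

Listing real and imaginary parts in pairs turns (1) into the minimization of $f(x)=\frac12\|Ax-b\|^2$ over a product $\mathcal C\subset\mathbb R^{2N}$ of $N$ unit circles. A point $x^*\in\mathcal C$ is stationary if

$$A^\top(Ax^*-b)=(\Gamma\otimes I_2)x^*,\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N),$$

for some real multipliers $\gamma_i$. Put $\overline\gamma=\max_i\gamma_i$ and $\underline\gamma=\min_i\gamma_i$. Let column $i$ of $Z\in\mathbb R^{2N\times N}$ contain $(-x^*_{2i},x^*_{2i-1})$ in its $i$th pair and zeros elsewhere. Define

$$R=Z^\top A^\top AZ,\qquad H=R-\Gamma.$$

The matrix $H$ is the reduced Riemannian Hessian of [1]. When $H\succ0$, its condition number is denoted by $\kappa$. The matrix $R\succeq0$ is nonzero, since its diagonal lists the squared column norms of $\Phi$.

### C. PGD with a Step-Size Schedule

A PGD step of size $\eta$ maps $x$ to $\mathcal P_{\mathcal C}(x-\eta\nabla f(x))$, where $\mathcal P_{\mathcal C}$ normalizes each coordinate pair. We call $\eta>0$ **admissible** if $\eta\overline\gamma<1$. When $\eta\overline\gamma>1$, the point $x^*$ is not even fixed by the step [1, Lemma 3].

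Parametrize $\mathcal C$ near $x^*$ by the phase errors $\theta\in\mathbb R^N$, so that $x=x^*+Z\theta+O(\|\theta\|^2)$. Before normalization, the new point has tangential components $(I-\eta R)\theta+O(\|\theta\|^2)$ and radial components $1-\eta\gamma_i+O(\|\theta\|)$. An admissible step is therefore a smooth map

$$\theta\mapsto M_\eta\theta+O(\|\theta\|^2), \tag{2}$$

where, as in [1],

$$M_\eta=(I-\eta\Gamma)^{-1}(I-\eta R)=I-G_\eta H,\qquad G_\eta=\eta(I-\eta\Gamma)^{-1}. \tag{3}$$

**Definition 1.** A **schedule** of period $p$ is a list of admissible steps $\eta_1,\dots,\eta_p$, applied cyclically. Its **period matrix** is $W=M_{\eta_p}\cdots M_{\eta_1}$, and its **rate** is $\rho(W)^{1/p}$. For an admissible cap $\bar\eta$, let $r^*(\bar\eta)$ be the infimum of the rates of all schedules with steps in $(0,\bar\eta]$.

By (2), one period acts as $\theta\mapsto W\theta+O(\|\theta\|^2)$. Thus the rate is measured per iteration, and for $p=1$ it is the rate of [1].

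## III. Preliminaries

### A. Existing Results on Step Sizes

Theorem 1 of [1] gives local linear convergence at rate $\rho(M_\eta)$ when $H\succ0$ and $\rho(M_\eta)<1$. A fixed-step analysis for more general constraints appears in [3].

Acceleration by varying the step size goes back to Young's Chebyshev steps for quadratics [5]. Oymak [6] obtains a logarithmic dependence on the condition number for two well-separated eigenvalue clusters, using one very long step per cycle. Gu [7] obtains superlinear convergence on quadratics using Ritz step sizes. For smooth convex objectives, the silver schedule [8] accelerates gradient descent, and Bok and Altschuler [9] extend it to convex constraints. Matching lower bounds are given in [10].

These methods rely on long steps. Indeed, anytime acceleration of gradient descent requires unbounded steps [11]. For UMLS, a single positive multiplier already makes long steps inadmissible. Our schedules are tuned to one instance, so the worst-case lower bounds do not apply to them.

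### B. Least Squares with a Unit-Norm Constraint

On the unit sphere [4], the iteration matrix has the form (3) with $\Gamma=\gamma I$. A step multiplies the flattest eigenvector of $H$ by $1-g\lambda_N(H)$, where $g=\eta/(1-\eta\gamma)$. Stability requires $g<2/\lambda_1(H)$. Hence no schedule of stable steps has rate below $1-2/\kappa$. Table I compares this with our results. In the table, $\eta_{\max}$ is the stability limit for a fixed step.

**Table I.** Best local rates. The last column is subject to the hypotheses of Theorems 1 and 2.

| Available steps | Unit-norm constraint | Unit-modulus constraint |
|---|---|---|
| Cap $\bar\eta\le\eta^*$ | $\rho(M_{\bar\eta})$ | $\rho(M_{\bar\eta})$ |
| Cap $\bar\eta\in(\eta^*,\eta_{\max})$ | at least $1-2/\kappa$ | $0$ |
| Near $\eta_{\max}$, period $2$ | $1-O(1/\kappa)$ | $1-\Omega(1/\sqrt\kappa)$ |
| Near $\eta_{\max}$, period $O(\log\kappa)$ | $1-O(1/\kappa)$ | $1-\Omega(1)$ |

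### C. Products of Matrices

The number $r^*(\bar\eta)$ is the lower spectral radius of the family $\{M_\eta:0<\eta\le\bar\eta\}$. Bochi and Morris [12] characterize the discontinuities of this quantity for compact sets of invertible matrices. Their mechanism, which exchanges weakly and strongly contracted directions, also underlies our result. They may perturb the matrices arbitrarily, whereas we must stay on the curve (3) and reach an exact zero. Planar pairs consisting of a singular matrix and a rotation-like matrix are studied in [13], [14].

Our proof borrows three further ideas. Lemma 3 follows the Lie-algebraic approach to discrete-time accessibility [15]. Lemmas 4 and 5 are motivated by the action of semigroups with nonempty interior on flag manifolds [16]. Lemma 6 uses the classical method of indefinite quadratic forms [17]. We prove everything needed from these approaches.

## IV. Convergence Analysis

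### A. Solution Properties

We consider stationary points satisfying the following conditions.

- **(A1)** $H\succ0$.
- **(A2)** The smallest multiplier is attained at only one index.
- **(A3)** $H$ and $\Gamma$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^N$.

Condition (A1) is the nondegeneracy assumption of [1]. Condition (A3) excludes the commuting case of Section III-B. That case includes zero residual, where $\Gamma=0$. Apart from zero residual, the two new conditions are generic.

**Lemma 1.** *For Lebesgue-almost every $(\Phi,h)$, every stationary point with $Ax^*\ne b$ satisfies (A2) and (A3).*

See Appendix A for the proof.

### B. Algorithm Properties

Under (A1), a single change of basis makes all iteration matrices symmetric:

$$T_\eta=H^{1/2}M_\eta H^{-1/2}=I-H^{1/2}G_\eta H^{1/2}.$$

We have $T_0=I$ and

$$T'_\eta=-H^{1/2}(I-\eta\Gamma)^{-2}H^{1/2}\prec0. \tag{4}$$

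**Lemma 2.** *Assume (A1). On the admissible interval, $\lambda_1(T_\eta)+\lambda_N(T_\eta)$ is strictly decreasing and has a unique zero $\eta^*$. This zero is the unique minimizer of $\rho(M_\eta)$. Moreover, $\rho(M_\eta)<1$ if and only if*

$$\eta<\eta_{\max}:=\frac{2}{\lambda_1(H+2\Gamma)},$$

*where $\eta_{\max}=\infty$ if the denominator is nonpositive. Finally, $\eta^*<\eta_{\max}$.*

See Appendix B for the proof. Thus $\eta^*$ is the point beyond which the eigenvalue of largest modulus is negative.

### C. Main Result

Let $\chi=(1-\eta^*\underline\gamma)/(1-\eta^*\overline\gamma)\ge1$. The converse part of our theorem uses the gap condition

- **(A4)** $\lambda_{N-1}(H)\ge\chi^2\lambda_N(H)$.

It holds near any instance with $\Gamma=0$, $H\succ0$, and $\lambda_N(H)$ simple. It also holds in the ill-conditioned regime of Section V.

**Theorem 1.** *Let $x^*$ be a stationary point satisfying (A1), and let $\bar\eta$ be admissible.*

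*(a) Suppose (A2) and (A3) hold and $\bar\eta>\eta^*$. Then there are steps $\eta_1,\dots,\eta_p\in(0,\bar\eta]$ such that*

$$M_{\eta_p}\cdots M_{\eta_1}=0.$$

*For some $C>0$, PGD with this schedule converges to $x^*$ from every sufficiently close $x^{(0)}\in\mathcal C$, with*

$$\|x^{((k+1)p)}-x^*\|\le C\|x^{(kp)}-x^*\|^2,\qquad k\ge0. \tag{5}$$

*If also $\bar\eta<\eta_{\max}$, the objective is nonincreasing at every iteration.*

*(b) Suppose (A4) holds and $\bar\eta\le\eta^*$. Then every schedule with steps in $(0,\bar\eta]$ has rate at least $\rho(M_{\bar\eta})$.*

*Consequently, under (A1)–(A4),*

$$r^*(\bar\eta)=\begin{cases}\rho(M_{\bar\eta})>0,&\bar\eta\le\eta^*,\\[2pt] 0,&\bar\eta>\eta^*.\end{cases} \tag{6}$$

Part (a) holds however large $\kappa$ is and however slightly the cap exceeds $\eta^*$. By Lemma 1, it covers every nondegenerate local minimum with nonzero residual, for almost all data.

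### D. Proof of Theorem 1

For part (a), we show that any vector can be steered exactly into the kernel of some $T_\eta$.

By (3), at most $N$ step sizes make $T_\eta$ singular. After decreasing $\bar\eta$ slightly, we may assume that $T_{\bar\eta}$ is invertible and still $\bar\eta>\eta^*$. Since $T_0=I$ and $\lambda_N(T_{\bar\eta})<0$,

$$d:=\max_{0<\eta\le\bar\eta}\dim\ker T_\eta\ge1.$$

Define

$$\mathcal S=\{cT_{\eta_p}\cdots T_{\eta_1}:\ c\in\mathbb R\setminus\{0\},\ p\ge0,\ \eta_j\in(0,\bar\eta]\}.$$

This set is closed under multiplication and transposition, and we must show that it contains $0$. Lemmas 3–5 assume the hypotheses of part (a). The first says that one scalar parameter generates an open set of matrices.

**Lemma 3.** *There is an open set $\mathcal O\subset\mathbb R^{N\times N}$ of invertible matrices such that $\mathcal O\subset\mathcal S$ and $I$ lies in the closure of $\mathcal O$.*

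See Appendix C for the proof. Next we use $\bar\eta>\eta^*$ to select a convenient element of $\mathcal S$.

**Lemma 4.** *There is a matrix $U=\sum_{k=1}^N\nu_ku_ku_k^\top\in\mathcal S$, with orthonormal $u_k$ and $|\nu_1|>\dots>|\nu_N|>0$, that has the following property. Put $\mathcal V_k=\operatorname{span}(u_1,\dots,u_k)$. For each $1\le k\le N-d$, there are $s_k\in(0,\bar\eta)$ and a unit vector $v_k\in\mathcal V_k$ such that*

1. *the quadratic form of $T_{s_k}$ on $\mathcal V_k$ is positive semidefinite with null space $\mathbb Rv_k$;*
2. *$u_{k+1}^\top T_{s_k}v_k\ne0$.*

See Appendix D for the proof. The step $s_k$ removes the first $k$ components of $v_k$ and leaves a nonzero component along $u_{k+1}$. This lets us enlarge the set of approximately reachable directions by one dimension at a time.

**Lemma 5.** *For every $y\ne0$, the closure of $\mathcal Sy$ contains $\mathcal V_{N-d+1}$.*

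See Appendix E for the proof. We now pass from approximate to exact steering. Fix $y\ne0$, a matrix $B\in\mathcal O$, and a step $s\le\bar\eta$ with $\dim\ker T_s=d$. By counting dimensions, there is a nonzero $z\in\mathcal V_{N-d+1}$ with $T_sBz=0$. Choose $z_n\in\mathcal Sy$ converging to $z$, and set

$$B_n=B+\frac{B(z-z_n)z_n^\top}{\|z_n\|^2}.$$

Then $B_nz_n=Bz$ and $B_n\to B$. For large $n$, we have $B_n\in\mathcal O$ and $T_sB_nz_n=0$. Hence some element of $\mathcal S$ annihilates $y$.

Take $V\in\mathcal S$ of minimal rank. If $V\ne0$, some $V'\in\mathcal S$ annihilates a nonzero vector in its range. Then $V'V$ has smaller rank, a contradiction. Thus $0\in\mathcal S$, and the corresponding period matrix vanishes.

Composing the maps (2) now gives local convergence and (5). For monotonicity, note that

$$f(x)-f(x^*)=\tfrac12\|H^{1/2}\theta\|^2+O(\|\theta\|^3).$$

To first order, a step multiplies $H^{1/2}\theta$ by $T_{\eta_j}$. If $\bar\eta<\eta_{\max}$, each of these finitely many matrices has norm below one. This proves (a).

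Part (b) follows from an indefinite quadratic form that no available step can shrink too quickly.

**Lemma 6.** *Assume (A1), (A4), and $\bar\eta\le\eta^*$. Let $u$ be a unit eigenvector of $T_{\bar\eta}$ for $\lambda=\lambda_1(T_{\bar\eta})=\rho(M_{\bar\eta})$, and put $J=2uu^\top-I$. For every $\eta\in(0,\bar\eta]$, there is $\alpha\ge\lambda$ such that*

$$T_\eta JT_\eta\succeq\alpha^2J.$$

See Appendix F for the proof. Let $y_0=u$ and $y_k=T_{\eta_k}y_{k-1}$, for any sequence of steps in $(0,\bar\eta]$, periodic or not. Induction gives

$$\|y_k\|^2\ge y_k^\top Jy_k\ge\lambda^{2k}.$$

For a periodic sequence, Gelfand's formula yields $\rho(W)\ge\lambda^p$, which proves (b).

Finally, $\rho(M_{\bar\eta})=0$ would force $T_{\bar\eta}=0$ and hence $R=I/\bar\eta$. Then $H$ would be diagonal, contradicting (A3). This establishes (6). ∎

## V. Implementation Aspects

Theorem 1 does not bound the period. We now give short schedules for minima at which one eigenvalue of $H$ is close to zero.

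Fix $N$ and consider a sequence of instances satisfying (A1), with $(H,\Gamma)\to(H_0,\Gamma_0)$. Assume the following.

- **(B1)** The kernel of $H_0$ is spanned by one unit vector $n_0$.
- **(B2)** The largest eigenvalue of $H_0+2\Gamma_0$ is simple, and its unit eigenvector $v_0$ satisfies $0<|v_0^\top n_0|<1$.

Such a flat direction arises naturally when $h\to0$, because at $h=0$ the objective is invariant under a common phase rotation. Condition (B2) couples the flat direction to the first direction that loses stability. It fails when $\Gamma_0$ is scalar.

Along the sequence, $\kappa\to\infty$ and $\eta_{\max}\to\eta_0:=2/\lambda_1(H_0+2\Gamma_0)$. The optimal fixed step has rate $1-O(1/\kappa)$.

**Theorem 2.** *Assume (B1) and (B2). For every sufficiently small $\varepsilon>0$, there are constants $c,C>0$, $q\in(0,1)$, and $t>1/\eta_0$ such that the following hold far enough along the sequence.*

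*(a) Let $n$ be a unit eigenvector for $\lambda_N(H)$, and set*

$$K=2tI-H-2\Gamma,\qquad \omega^2=\frac{1-\kappa^{-1/2}}4\cdot\frac{n^\top Kn}{n^\top K^{-1}n}. \tag{7}$$

*The two steps $1/(t\pm\omega)$ lie in $[\eta_0-\varepsilon,\eta_0+\varepsilon]$. Alternating them gives rate at most $1-c/\sqrt\kappa$.*

*(b) Some schedule using only two step values in $[\eta_0-\varepsilon,\eta_0+\varepsilon]$ has period at most $C\log\kappa$ and rate at most $q$.*

*(c) Every schedule with steps in $(0,\eta_0+\varepsilon]$ and rate at most $q$ has period at least $c\log\kappa$.*

See Appendix G for the proof. Part (a) attains the dependence on $\kappa$ usually associated with momentum. The schedule in (b) is found by solving one scalar equation. The constants depend on $(H_0,\Gamma_0)$ and $\varepsilon$, and the region of convergence may shrink as $\kappa$ grows.

## VI. Numerical Example

Take $\Phi=[2\ \ 1]$ and $h=1/2$. The global minimizer is $w^*=(1,-1)$, with

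$$\Gamma=\begin{bmatrix}1&0\\0&-1/2\end{bmatrix},\qquad H=\begin{bmatrix}3&-2\\-2&3/2\end{bmatrix}.$$

Here $\eta^*\approx0.3423$, $\eta_{\max}\approx0.3472$, and $\rho(M_{\eta^*})\approx0.961$. Conditions (A1)–(A4) hold, with $\kappa\approx38.5$ and $\chi^2\approx3.2$. Only steps below $1$ are admissible, while $1/\lambda_2(H)\approx8.8$.

Let $\bar\eta=10/29\approx0.3448$, $\ell=(1,2)^\top$, and $z=(11,16)^\top$. Then

$$M_{1/5}=\frac{z\ell^\top}{44},\qquad M_{\bar\eta}=\begin{bmatrix}-11/19&20/19\\10/17&19/34\end{bmatrix}.$$

The eigenvalues of $M_{\bar\eta}$ are $\lambda_\pm=(-13\pm\sqrt{1573825})/1292$. Write $\ell^\top M_{\bar\eta}^jz=c_+\lambda_+^j+c_-\lambda_-^j$. Its values at $j=0$ and $j=1$ are $43$ and $13339/323$, which give $0<c_+<43$ and $c_->0.0117$.

Since $|\lambda_-/\lambda_+|^{401}>3900$, the function $\eta\mapsto\ell^\top M_\eta^{401}z$ is negative at $\bar\eta$. It is positive at $0$, so it has a root $\hat\eta\in(0,\bar\eta)$. Therefore

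$$M_{1/5}\,M_{\hat\eta}^{401}\,M_{1/5}=0.$$

Raising the cap less than one percent above $\eta^*$ changes the best rate from about $0.961$ to $0$. As $h\downarrow0$, the same example satisfies (B1) and (B2).

## VII. Conclusion and Future Work

The optimal fixed step size of [1] is also a threshold for varying step sizes. Above it, generic nondegenerate minima with nonzero residual admit monotone, quadratically convergent schedules. At or below it, a spectral gap makes the constant schedule optimal.

We have not bounded the shortest period in Theorem 1(a), nor determined $r^*(\bar\eta)$ below $\eta^*$ when (A4) fails. Our schedules also require precise tuning. It remains open whether a simple line search can recover part of their gain without estimating $H$ and $\Gamma$.

## Appendix A: Proof of Lemma 1

Let $\phi_i$ be the columns of $\Phi$, and let $\xi=\Phi w-h$. Stationarity means that $\Im(\bar w_i\phi_i^{\mathsf H}\xi)=0$ for all $i$. In that case,

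$$\gamma_i=\Re(\bar w_i\phi_i^{\mathsf H}\xi),\qquad H_{il}=\Re(\bar w_i\phi_i^{\mathsf H}\phi_lw_l)\quad(i\ne l).$$

Fix $w$ and $\xi\ne0$. The stationarity equations define a real subspace of matrices $\Phi$ of dimension $2mN-N$. The polynomial $\prod_{i<l}(\gamma_i-\gamma_l)H_{il}$ is not identically zero on this subspace. Indeed, the choice $\phi_i=c_i\bar w_i\xi$, with distinct $c_i>0$, gives $\gamma_i=c_i\|\xi\|^2$ and $H_{il}=c_ic_l\|\xi\|^2$.

The stationary triples $(w,\xi,\Phi)$ with $\xi\ne0$ at which the polynomial vanishes therefore form a semialgebraic set of dimension at most

$$N+2m+(2mN-N-1)=2mN+2m-1.$$

Its image under $(w,\xi,\Phi)\mapsto(\Phi,\Phi w-\xi)$ has measure zero. Outside this image, the multipliers are distinct and all off-diagonal entries of $H$ are nonzero. Then (A2) holds, and every invariant subspace of $\Gamma$ is a coordinate subspace. No nonzero proper coordinate subspace is invariant under $H$, so (A3) holds. ∎

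## Appendix B: Proof of Lemma 2

By (4), each ordered eigenvalue of $T_\eta$ decreases strictly from $1$. If $\overline\gamma\ge0$, an entry of $G_\eta$ diverges at the right end of the admissible interval, so $\lambda_N(T_\eta)\to-\infty$. If $\overline\gamma<0$, then $M_\eta\to\Gamma^{-1}R$ as $\eta\to\infty$. The eigenvalues of this limit are nonpositive and not all zero.

In both cases, $\lambda_1+\lambda_N$ starts at $2$ and eventually becomes negative, so it has a unique zero $\eta^*$. The spectral radius equals the decreasing function $\lambda_1$ up to $\eta^*$, and the increasing function $-\lambda_N$ afterwards. In particular, $\rho(M_{\eta^*})<1$.

Finally, $\rho(M_\eta)<1$ is equivalent to $\lambda_N(T_\eta)>-1$. This is equivalent to $H\prec2G_\eta^{-1}=(2/\eta)I-2\Gamma$. ∎

## Appendix C: Proof of Lemma 3

We work with $M_\eta$, since conjugation by $H^{1/2}$ transfers the conclusion to $T_\eta$. Choose an interval $\mathcal I=(0,\delta)\subset(0,\bar\eta)$ on which $M_\eta$ is invertible. Put

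$$X_\eta=M_\eta^{-1}M_\eta'=-(I-\eta R)^{-1}(I-\eta\Gamma)^{-1}H,$$

and let $\mathfrak l$ be the Lie algebra generated by $\{X_\eta:\eta\in\mathcal I\}$.

*Step 1: $\mathfrak l$ is irreducible and contains a rank-one projection.* If a rational matrix function takes values in a linear subspace on an interval, all its Laurent coefficients at real points lie in that subspace. Expanding $X_\eta$ at $0$ shows that $H$ and $(H+2\Gamma)H$ belong to $\mathfrak l$. Since $H$ is invertible, a subspace invariant under both is invariant under $H$ and $\Gamma$. By (A3), $\mathfrak l$ is irreducible.

Substituting $\eta=1/t$ shows that

$$(tI-R)^{-1}(tI-\Gamma)^{-1}H\in\mathfrak l$$

for large $t$. Let $i$ be the unique index with $\gamma_i=\underline\gamma$, and put $L=R-\gamma_iI$. Then $L\succeq H\succ0$ and $e_i^\top H=e_i^\top L$. The residue at $t=\gamma_i$ is thus $-E$, where $E=L^{-1}e_ie_i^\top L$ is a rank-one projection.

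*Step 2: $\mathfrak l=\mathbb R^{N\times N}$.* Use a basis in which $E=e_1e_1^\top$, and write $Y\in\mathfrak l$ as

$$Y=\begin{bmatrix}\beta&a^\top\\g&Y_0\end{bmatrix}.$$

Linear combinations of $Y$, $[E,Y]$, and $[E,[E,Y]]$ show that the upper, lower, and block-diagonal parts of $Y$ each belong to $\mathfrak l$.

Let $\mathcal G$ be the space of all lower blocks $g$ that occur. Bracketing a block-diagonal part with a lower part gives $(Y_0-\beta I)\mathcal G\subset\mathcal G$. Hence $\mathbb R\oplus\mathcal G$ is invariant under $\mathfrak l$, which forces $\mathcal G=\mathbb R^{N-1}$. The transposed algebra is also irreducible, so every upper block $a$ occurs as well.

The bracket of a lower and an upper part is $\operatorname{diag}(-a^\top g,\,ga^\top)$. These brackets, the off-diagonal parts, and $E$ span all matrices.

*Step 3: the product map is a submersion.* Let $\mathfrak g$ be the span of all $W^{-1}X_\eta W$, where $\eta\in\mathcal I$ and $W$ is a possibly empty product of matrices $M_s$ with $s\in\mathcal I$. The map $Y\mapsto M_\eta^{-1}YM_\eta$ sends $\mathfrak g$ injectively into itself, and hence onto itself.

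For $Y\in\mathfrak g$ and $s\in\mathcal I$, the curve $\eta\mapsto M_\eta^{-1}M_sYM_s^{-1}M_\eta$ therefore lies in $\mathfrak g$. Its derivative at $s$ is $[Y,X_s]$. It follows that $\mathfrak g\supset\mathfrak l=\mathbb R^{N\times N}$.

For $W_j=M_{\eta_j}\cdots M_{\eta_1}$, we have

$$W_p^{-1}\frac{\partial W_p}{\partial\eta_j}=W_{j-1}^{-1}X_{\eta_j}W_{j-1},\qquad j=1,\dots,p.$$

Let $\mathcal E$ be the span of these matrices. If $\mathcal E$ is proper, some generator $W^{-1}X_\eta W$ of $\mathfrak g$ lies outside $W_p\mathcal EW_p^{-1}$. Appending the steps of $W$ and then $\eta$ strictly enlarges $\mathcal E$.

Thus, for some $p$, the map $(\eta_1,\dots,\eta_p)\mapsto W_p$ has a surjective derivative at some point. By analyticity, this holds on a dense open subset of $\mathcal I^p$. The image of that subset is open, consists of invertible matrices, and accumulates at $I$. ∎

## Appendix D: Proof of Lemma 4

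Since $T_{\bar\eta}$ is invertible, $B\mapsto B^\top T_{\bar\eta}B$ is a submersion from the invertible matrices to the symmetric matrices. The image of $\mathcal O$ is therefore an open set of symmetric matrices. It is contained in $\mathcal S$ and accumulates at $T_{\bar\eta}$.

Choose $U$ in this image, close to $T_{\bar\eta}$, with eigenvalues of distinct nonzero moduli. By Lemma 2 and $\bar\eta>\eta^*$, its eigenvalue of largest modulus is close to $\lambda_N(T_{\bar\eta})<0$. Consequently,

$$u_1^\top T_{\bar\eta}u_1<0. \tag{8}$$

Small rotations of the eigenbasis preserve both $U\in\mathcal S$ and (8). There are only finitely many nonzero kernels $\ker T_\eta$ with $\eta\le\bar\eta$, each of dimension at most $d$. After a small rotation, we may therefore assume that

$$\mathcal V_{N-d}\cap\ker T_\eta=\{0\}\qquad(0<\eta\le\bar\eta). \tag{9}$$

This condition also persists under sufficiently small rotations.

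Let $s_k$ be the first $\eta$ at which $T_\eta$ is not positive definite on $\mathcal V_k$. By (8), $0<s_k\le s_1<\bar\eta$. At $s_k$, the restricted form is positive semidefinite and singular. This gives property 1 for $k=1$.

Suppose property 1 holds for some $k\le N-d$. The vector $T_{s_k}v_k$ is orthogonal to $\mathcal V_k$, and it is nonzero by (9). An arbitrarily small rotation of $u_{k+1},\dots,u_N$ within $\mathcal V_k^\perp$ then ensures property 2. This rotation leaves $u_1,\dots,u_k$ and all earlier properties unchanged.

Since $v_k^\top T_{s_k}v_k=0$ and $u_{k+1}^\top T_{s_k}v_k\ne0$, the form of $T_{s_k}$ takes a negative value on $\mathcal V_{k+1}$. Hence $s_{k+1}<s_k$. The form of $T_{s_{k+1}}$ is therefore positive definite on $\mathcal V_k$, so its null space in $\mathcal V_{k+1}$ is one-dimensional. This is property 1 for $k+1$. ∎

## Appendix E: Proof of Lemma 5

Let $\mathcal X$ be the closure of $\mathcal Sy$. It is invariant under $\mathcal S$ and under real scaling. The open set $\mathcal Oy$ contains a vector $z$ with $u_1^\top z\ne0$. Since $\nu_1^{-n}U^nz\to(u_1^\top z)u_1$, we obtain $\mathcal V_1\subset\mathcal X$.

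Suppose $\mathcal V_k\subset\mathcal X$ for some $k\le N-d$. Let $P$ be the orthogonal projector onto $\mathcal V_k$, and define

$$\Psi:(0,\bar\eta)\times\mathcal V_k\to\mathcal V_k,\qquad\Psi(\eta,v)=PT_\eta v.$$

By property 1, $\Psi(s_k,v_k)=0$, and the derivative in $v$ at this point has range $\mathcal V_k\cap v_k^\perp$. By (4), the derivative in $\eta$ has the nonzero component $v_k^\top T'_{s_k}v_k$ along $v_k$. Thus $\Psi$ is a submersion at $(s_k,v_k)$.

Fix any $z\in\mathcal V_k$. The vectors $\nu_{k+1}^nU^{-n}z$ lie in $\mathcal V_k$ and tend to zero. For large $n$, there are therefore points $(\eta^{(n)},v^{(n)})\to(s_k,v_k)$ with

$$\Psi(\eta^{(n)},v^{(n)})=\nu_{k+1}^nU^{-n}z.$$

The vectors

$$\nu_{k+1}^{-n}U^nT_{\eta^{(n)}}v^{(n)}=z+\nu_{k+1}^{-n}U^n(I-P)T_{\eta^{(n)}}v^{(n)}$$

belong to $\mathcal X$ and converge to $z+(u_{k+1}^\top T_{s_k}v_k)u_{k+1}$. The last coefficient is nonzero by property 2. As $z$ was arbitrary, scaling and closure give $\mathcal V_{k+1}\subset\mathcal X$. ∎

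## Appendix F: Proof of Lemma 6

Let $g_-$ and $g_+$ be the smallest and largest diagonal entries of $G_{\bar\eta}$. Since $\bar\eta\le\eta^*$, we have $g_+/g_-\le\chi$. The matrix $D=I-T_{\bar\eta}$ satisfies $g_-H\preceq D\preceq g_+H$. By (A4),

$$\lambda_{N-1}(D)\ge g_-\chi^2\lambda_N(H)\ge\chi\lambda_N(D)=\chi(1-\lambda). \tag{10}$$

Let $a_-$ and $a_+$ be the smallest and largest diagonal entries of $G_\eta G_{\bar\eta}^{-1}$. These entries are

$$\frac{1/\bar\eta-\gamma_i}{1/\eta-\gamma_i}\in(0,1],$$

and they are nonincreasing in $\gamma_i$. Hence $a_+/a_-\le g_+/g_-\le\chi$. Moreover,

$$I-a_+D\preceq T_\eta\preceq I-a_-D.$$

Set $\alpha=1-a_+(1-\lambda)\ge\lambda$. Because $\bar\eta\le\eta^*$, all eigenvalues of $T_{\bar\eta}$ are at least $-\lambda$, so $T_{\bar\eta}\succeq\lambda J$. Together with $I\succeq J$, this gives

$$T_\eta\succeq(1-a_+)I+a_+T_{\bar\eta}\succeq\alpha J.$$

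Let $P=I-uu^\top$. From (10),

$$PT_\eta P\preceq\bigl(1-a_-\chi(1-\lambda)\bigr)P\preceq\alpha P.$$

Thus $Q=T_\eta-\alpha J$ satisfies $Q\succeq0$ and $PQP\preceq2\alpha P$. The matrices $PQP$ and $Q^{1/2}PQ^{1/2}$ have the same norm, so $QPQ\preceq2\alpha Q$. Using $J^2=I$ and $J\succeq-P$, we conclude that

$$T_\eta JT_\eta=\alpha^2J+2\alpha Q+QJQ\succeq\alpha^2J+2\alpha Q-QPQ\succeq\alpha^2J.\qquad∎$$

## Appendix G: Proof of Theorem 2

Put $t_0=\frac12\lambda_1(H_0+2\Gamma_0)$ and $\mu=\lambda_N(H)\asymp1/\kappa$. A superscript $0$ marks a matrix formed from $(H_0,\Gamma_0)$.

We first check that $\eta_0=1/t_0$ is admissible in the limit. Since $n_0\ne\pm v_0$ and $H_0+\Gamma_0\succeq0$,

$$2t_0>n_0^\top(H_0+2\Gamma_0)n_0=2n_0^\top(H_0+\Gamma_0)n_0\ge0.$$

Also, $2t_0\ge(H_0)_{ii}+2(\Gamma_0)_{ii}\ge2(\Gamma_0)_{ii}$. Equality throughout would make $e_i$ parallel to both $v_0$ and $n_0$, so $t_0>(\Gamma_0)_{ii}$ for all $i$.

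For small $\varepsilon$, the matrices $G_\eta$, $M_\eta$, and $T_\eta$ are therefore uniformly bounded for $\eta\le\eta_0+\varepsilon$, far enough along the sequence. In particular, $\chi$ stays bounded and $\rho(M_{\eta^*})\ge1-O(\mu)$.

By (B1) and (B2), $M^0_{\eta_0}$ has the simple eigenvalues $1$ and $-1$, with eigenvectors $n_0$ and $v_0$. Its other eigenvalues have modulus less than some $q_0\in(0,1)$.

*Part (a).* For fixed $t>t_0$, we have $K\to K^0\succ0$ and

$$n_0^\top(K^0)^{-1}n_0\ge\frac{(v_0^\top n_0)^2}{2(t-t_0)}.$$

The limiting value of $\omega$ thus tends to zero as $t\downarrow t_0$. Fix $t$ sufficiently close to $t_0$. Then the steps $\eta_{1,2}=1/(t\pm\omega)$ eventually lie in the required interval, and $W=M_{\eta_2}M_{\eta_1}$ is close to $(M^0_{\eta_0})^2$.

In particular, $W$ has $N-2$ eigenvalues of modulus below $q_0$ and two within $(1-q_0)/2$ of $1$. Write the latter as $1-z_1$ and $1-z_2$. They are real or complex conjugate.

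Since $G_{\eta_1}^{-1}+G_{\eta_2}^{-1}-H=K$, expanding the product gives

$$I-W=G_{\eta_2}KG_{\eta_1}H. \tag{11}$$

Taking determinants yields $z_1z_2\asymp1/\kappa$. Next, $H^{-1}=\mu^{-1}nn^\top+O(1)$ and $G_{\eta_{1,2}}^{-1}=\frac12(H+K)\pm\omega I$. Taking the trace of the inverse of (11) and using (7), we obtain

$$\frac1{z_1}+\frac1{z_2}=\frac1\mu\Bigl(\tfrac14n^\top Kn-\omega^2n^\top K^{-1}n\Bigr)+O(1)=\frac{n^\top Kn}{4\mu\sqrt\kappa}+O(1)\asymp\sqrt\kappa.$$

Hence $z_1+z_2\asymp\kappa^{-1/2}$. The numbers $\sqrt\kappa\,z_j$ are the roots of $\zeta^2-a_1\zeta+a_2$, with $a_1,a_2$ in a fixed compact subset of $(0,\infty)$. Such roots are bounded, and their real parts are bounded below by a positive constant. Therefore $|1-z_j|\le1-c'/\sqrt\kappa$ for some $c'>0$ and all large $\kappa$. Taking a square root gives the claimed rate.

*Part (b).* Set $\eta_\pm=\eta_0\pm\varepsilon$. The largest eigenvalue of $T_{\eta_-}$ is $1-\tau$, with $\tau\asymp\mu$. Its other eigenvalues have modulus at most a constant $q_1<1$. The smallest eigenvalue of $T_{\eta_+}$ is $-\nu$, where $\nu$ converges to a limit greater than one.

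Let $u$ and $v$ be the corresponding unit eigenvectors. They are proportional to $H^{1/2}y_-$ and $H^{1/2}y_+$, where the unit vectors $y_\pm$ satisfy

$$Hy_-=\tau G_{\eta_-}^{-1}y_-,\qquad Hy_+=(1+\nu)G_{\eta_+}^{-1}y_+.$$

Up to sign, $y_-\to n_0$, and the limit of $y_+$ is close to $v_0$ when $\varepsilon$ is small. Thus $|y_+^\top y_-|\asymp1$ by (B2). The eigenvector equations give

$$\Bigl(\frac1\tau-\frac1{1+\nu}\Bigr)y_+^\top Hy_-=\Bigl(\frac1{\eta_-}-\frac1{\eta_+}\Bigr)y_+^\top y_-.$$

Hence $|y_+^\top Hy_-|\asymp\tau$. Since $y_-^\top Hy_-\asymp\tau$ and $y_+^\top Hy_+\asymp1$, it follows that $(u^\top v)^2\asymp1/\kappa$.

Choose an odd $j=O(\log\kappa)$ with $\nu^j(u^\top v)^2>1$. The function $\eta\mapsto u^\top T_\eta^ju$ is positive at $\eta_-$. At $\eta_+$, it is at most $1-\nu^j(u^\top v)^2<0$. Let $\hat\eta$ be a root between these two steps.

Write $T_{\eta_-}^k=(1-\tau)^kuu^\top+E_k$, with $\|E_k\|\le q_1^k$. Since $u^\top T_{\hat\eta}^ju=0$,

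$$\|T_{\eta_-}^kT_{\hat\eta}^jT_{\eta_-}^k\|\le3q_1^kC_1^j,$$

where $C_1$ is a uniform bound on $\|T_\eta\|$. Fix an integer $l\ge1$ with $3C_1q_1^l\le1/2$, and take $k=lj$. The product then has norm at most $2^{-j}$. The corresponding schedule has period $(2l+1)j=O(\log\kappa)$ and rate at most $q=2^{-1/(2l+1)}$.

*Part (c).* Choose $C_2\ge1$ that bounds both $\|M_\eta\|$ and $\|G_\eta\|$. Then $\|(I-M_\eta)n\|\le C_2\mu$. For a schedule of period $p$, telescoping gives $\|(I-W)n\|\le pC_2^p\mu$.

If the rate is at most $q$, then $\rho(W)\le q$. Therefore

$$(1-q)^N\le|\det(I-W)|\le\|(I-W)n\|\,\|I-W\|^{N-1}\le C_3^p/\kappa$$

for a constant $C_3>1$. Taking logarithms gives $p\ge c\log\kappa$ for all large $\kappa$. ∎
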